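# An Explicit Limit Law for Online Decision Making via Stochastic Gradient Descent When Actions Are Tied

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online experiments are often run to learn whether the actions differ at all. This is also where inference is hardest, because the learned policy has no deterministic limit when several actions are optimal. We study $\varepsilon$-greedy decisions based on the averaged stochastic gradient descent estimator in a generalized linear contextual bandit. For any number of actions and any pattern of ties, we show that the scaled estimation error has a limit density proportional to $\exp\{-u^TH(u)u/(2\phi)\}$. Here $\phi$ is the dispersion and $H(u)/\phi$ is the information under the policy that the error $u$ itself induces. In a model with an intercept, ties make this law non-normal. Nevertheless, the Wald statistic built from the information of the current policy is asymptotically chi-square, and it can be computed online. The plugin estimator of the policy value has a centered normal limit, so the bias from adaptive sampling exactly cancels the winner's curse. The results cover continuous rewards with arbitrary features and logistic rewards with continuous features.

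## 1 Introduction

A website that compares two articles, or a trial that compares two treatments, must allow for the possibility that the choice makes no difference to some or all users. An adaptive algorithm then favors whichever action the noise has put ahead. Its allocation stays random in the limit, and the usual estimators can be biased and non-normal (Zhang, Janson and Murphy, 2020). Such ties cannot be assumed away, since the null hypothesis of no treatment effect is one of them.

Chen, Lu and Song (2021) proposed a fully online contextual bandit algorithm based on stochastic gradient descent (SGD). It evaluates gradients at the latest iterate but makes $\varepsilon$-greedy decisions from the *average* of the iterates. They weighted the gradients by inverse probabilities and obtained a normal limit by letting the propensity score converge. That step needs the optimal action to be almost surely unique. They also simulated the unweighted, or conventional, version of the algorithm and left its asymptotic distribution open. We ask what this distribution is when the optimal action need not be unique.

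Later work on SGD for bandits has pursued normal limits. Chang et al. (2022) allow general weights, base the policy on the latest iterate, and handle equal parameters by modifying the $\varepsilon$-greedy rule. Shen, Zhang and Zhou (2026) study the last iterate, and Guo and Xu (2025) work under convergence of the policy. Outside SGD, normality under ties can be recovered by reweighting the observations (Luedtke and van der Laan, 2016; Hadad et al., 2021; Zhang, Janson and Murphy, 2021).

For unweighted estimators in fully sequential experiments, the available limits under ties are implicit. Kuang and Wager (2024) and van den Akker, Werker and Zhou (2025) describe them through stochastic differential equations when the sampling probabilities are continuous, which excludes $\varepsilon$-greedy. Han (2026) characterizes the limit under Thompson sampling as an invariant law and finds its quantiles by simulation. Explicit non-normal limits are known for cumulative rewards in some bandits without features (Chen, Epstein and Zhang, 2021). We know of no closed form for the parameter estimator in a fully sequential contextual bandit whose policy stays random.

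Our contributions are 1) such a closed form for conventional averaged SGD, under every pattern of ties, 2) online chi-square confidence regions and tests that need no reweighting, simulation or knowledge of the ties, and 3) a centered normal limit for the plugin value estimator. The argument of Polyak and Juditsky (1992) does not apply, because the Hessian keeps moving with the estimator. We instead treat the running sum and the latest iterate as the position and velocity of a particle and follow their relative entropy.

Section 2 describes the algorithm. Sections 3 and 4 treat the parameters and the value, and Section 5 discusses the limitations. All proofs are in the Appendix.

## 2 The Algorithm

### 2.1 Online decision making with conventional SGD

At step $t$ we observe a feature $X_t\in\mathbb R^p$, choose $A_t\in\{1,\dots,K\}$ with $K\ge2$, and receive a reward $Y_t$. The feature has law $\mathcal P_X$ and is independent of the past. Given $(X_t,A_t)$ and the past, the law of $Y_t$ is a fixed function of $(X_t,A_t)$.

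Put $d=Kp$ and write $\beta_{[a]}\in\mathbb R^p$ for the $a$th block of $\beta\in\mathbb R^d$. Let $W_t\in\mathbb R^d$ have $X_t$ in block $A_t$ and zeros elsewhere. The reward model is
$$
\mathbb E(Y\mid A,X)=\mu(W^T\beta^*),\qquad \mathrm{Var}(Y\mid A,X)=\phi\,\mu'(W^T\beta^*),\qquad \phi>0. \tag{2.1}
$$
It includes the linear model with error variance $\phi$ and the logistic model with $\phi=1$.

Start from a fixed $\hat\beta_0=\bar\beta_0$. With probability $1-\varepsilon_t$, the action $A_{t+1}$ is the smallest index maximizing $X_{t+1}^T\bar\beta_{t,[a]}$. Otherwise it is uniform on $\{1,\dots,K\}$. The updates are
$$
\hat\beta_{t+1}=\hat\beta_t-\alpha_{t+1}\{\mu(W_{t+1}^T\hat\beta_t)-Y_{t+1}\}W_{t+1},\qquad
\bar\beta_{t+1}=\frac{t\bar\beta_t+\hat\beta_{t+1}}{t+1}. \tag{2.2}
$$
Throughout, $\alpha_t=\alpha_1t^{-\gamma}$ with $\alpha_1>0$ and $\gamma\in(1/2,1)$, and $\varepsilon_t=\varepsilon+O(t^{-c})$ for some $\varepsilon\in(0,1)$ and $c>0$. For $K=2$ this is the conventional SGD method of Chen, Lu and Song (2021). We study the scaled error
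$$U_t=\sqrt t(\bar\beta_t-\beta^*).$$

### 2.2 Information under the current policy

Let $\mathcal A^*(x)$ be the set of maximizers of $x^T\beta^*_{[a]}$. Among these actions, the greedy choice is decided by the estimation error. For $u\in\mathbb R^d$, define
$$M(x,u)=\max_{a\in\mathcal A^*(x)}x^Tu_{[a]},$$
and let $a(x,u)$ be the smallest index in $\mathcal A^*(x)$ attaining the maximum. Let $H(u)$ be the block diagonal matrix with blocks
$$
H_{[a]}(u)=\mathbb E\Big[\Big\{\frac\varepsilon K+(1-\varepsilon)I\{a(X,u)=a\}\Big\}\mu'(X^T\beta^*_{[a]})XX^T\Big].
$$
It depends only on the direction of $u$ and may be discontinuous. With $w(x)=\mu'(\max_ax^T\beta^*_{[a]})$, set
$$
Q(u)=u^TH(u)u=\frac\varepsilon K\sum_a\mathbb E\{\mu'(X^T\beta^*_{[a]})(X^Tu_{[a]})^2\}+(1-\varepsilon)\mathbb E\{w(X)M(X,u)^2\}. \tag{2.3}
$$
Under Assumption A1 below, the eigenvalues of $H(u)$ are bounded away from zero and infinity. The last expression shows that $Q$ is locally Lipschitz. Differentiating it under the expectation gives
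$$\nabla Q(u)=2H(u)u\quad\text{for almost every }u. \tag{2.4}$$

The following heuristic motivates our result. The sum $Z_t=t(\bar\beta_t-\beta^*)$ has increments $\hat\beta_t-\beta^*$. Thus (2.2) resembles the motion of a particle with position $Z_t$, mass $1/\alpha_t$, friction $H(Z_t)$ and noise covariance $\phi H(Z_t)$. The noise is proportional to the friction, so the particle has constant temperature $\phi/2$. Rescaling to $U_t$ in logarithmic time adds the force $-H(u)u/2$, which equals $-\nabla Q(u)/4$ by (2.4). One therefore expects the equilibrium law
$$
\Pi(du)\propto\exp\{-Q(u)/(2\phi)\}\,du. \tag{2.5}
$$
Small-mass limits for diffusions with smooth position-dependent friction were established by Hottovy et al. (2015). Our proof must handle discrete time, non-Gaussian noise and discontinuous friction.

## 3 Parameter Inference

We write $|\cdot|$ for the Euclidean and operator norms and make three assumptions.

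**Assumption A1.** The function $\mu$ has three bounded continuous derivatives, and $\mu'>0$. The matrix $\mathbb E(XX^T)$ is positive definite. The feature and the reward under each action have finite moments of all orders.

**Assumption A2.** Let $G(x)=\max_ax^T\beta^*_{[a]}-\max_{a\notin\mathcal A^*(x)}x^T\beta^*_{[a]}$, with $G(x)=\infty$ if all actions are optimal. There are $C,\tau>0$ such that $P\{G(X)\le r\}\le Cr^\tau$ for all $r>0$.

**Assumption A3.** The part of the law of $(\bar\beta_t,\hat\beta_t)$ that is singular to Lebesgue measure on $\mathbb R^{2d}$ has mass tending to zero.

For $K=2$, Assumption A2 follows from the margin condition of Chen, Lu and Song (2021). It does not restrict exact ties. It is automatic when $X$ has finite support or all blocks of $\beta^*$ are equal. Assumption A3 lets us work with entropies and can be checked as follows.

**Proposition 3.1.** *Under A1, Assumption A3 holds in each of these cases.*

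1. *The reward has a conditional Lebesgue density given $(X,A)$.*
2. *The model is logistic, $p\ge2$, and $X=(1,\tilde X^T)^T$ where $\tilde X$ has a Lebesgue density.*
3. *The model is logistic, and at one fixed step $t\ge1$ a bounded independent perturbation with a Lebesgue density is added to $(\bar\beta_t,\hat\beta_t)$.*

The first two cases contain both simulation models of Chen, Lu and Song (2021). In the third, the features are arbitrary and the perturbation may be as small as desired. All results below apply to this perturbed algorithm as well.

**Theorem 3.1.** *Under A1–A3, for every Borel set $B\subseteq\mathbb R^d$,*
$$
P\{\sqrt t(\bar\beta_t-\beta^*)\in B\}\to\Pi(B)=\frac{\int_B\exp\{-u^TH(u)u/(2\phi)\}\,du}{\int_{\mathbb R^d}\exp\{-u^TH(u)u/(2\phi)\}\,du}.
$$

The proof is in Appendix A.1. It shows that the relative entropy of the position and velocity, with respect to $\Pi$ times a normal law, is nonincreasing up to summable errors. The entropy therefore converges. This forces the velocity to be in equilibrium on average, which yields an integration by parts identity that only $\Pi$ satisfies.

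Several consequences of normality survive under $\Pi$. For $b\in\mathbb R^p$, let $\iota b\in\mathbb R^d$ have every block equal to $b$. Define $N(u)=\iota^TH(u)u$ and
$$
\Sigma=\iota^TH(u)\iota=\mathbb E\Big[\Big\{\frac\varepsilon K\sum_a\mu'(X^T\beta^*_{[a]})+(1-\varepsilon)w(X)\Big\}XX^T\Big].
$$
The matrix $\Sigma$ does not depend on $u$.

**Proposition 3.2.** *Assume A1 and let $U\sim\Pi$.*

1. *$Q(U)/\phi\sim\chi^2_d$ and $\min_bQ(U+\iota b)/\phi\sim\chi^2_{d-p}$.*
2. *$N(U)\sim\mathcal N(0,\phi\Sigma)$.*
3. *If the first coordinate of $X$ is one, then $\Pi$ is normal if and only if $\mathcal A^*(X)$ is almost surely a singleton.*

To use these facts we must estimate $H(U_t)$. The plugin estimator of Chen, Lu and Song (2021) averages Hessians over the entire history. Here we need the information of the current policy, so we discount the past:
$$
\hat H_t=(1-t^{-1/2})\hat H_{t-1}+t^{-1/2}\mu'(W_t^T\bar\beta_{t-1})W_tW_t^T,\qquad
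\hat\phi_t=\frac{\sum_{s\le t}\{Y_s-\mu(W_s^T\bar\beta_{s-1})\}^2}{\sum_{s\le t}\mu'(W_s^T\bar\beta_{s-1})}.
$$
Both are updated online with $O(Kp^2)$ storage.

**Theorem 3.2.** *Under A1–A3, $\hat H_t-H(U_t)\overset p\to0$ and $\hat\phi_t\overset p\to\phi$. Consequently,*
$$
t(\bar\beta_t-\beta^*)^T\hat H_t(\bar\beta_t-\beta^*)/\hat\phi_t\overset d\to\chi^2_{Kp}.
$$
*If $\beta^*_{[1]}=\dots=\beta^*_{[K]}$, then*
$$
t\min_b(\bar\beta_t-\iota b)^T\hat H_t(\bar\beta_t-\iota b)/\hat\phi_t\overset d\to\chi^2_{(K-1)p}.
$$
*Otherwise this statistic tends to infinity in probability.*

The same Wald ellipsoid thus has asymptotically exact coverage with no ties, with ties on a subpopulation, and with no treatment effect at all.

**Example 1 (No ties).** Here $H$ is constant and $\Pi=\mathcal N(0,\phi H^{-1})$. This is the limit of the conventional estimator in the simulations of Chen, Lu and Song (2021). It parallels the normal limit of Chang et al. (2022) for decisions based on the latest iterate.

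**Example 2 (Tied arms without features).** Take the linear model with $X=1$ and $K$ equal means. The limit density is proportional to
$$
\exp\Big[-\frac1{2\phi}\Big\{\frac\varepsilon K\sum_au_a^2+(1-\varepsilon)\big(\max_au_a\big)^2\Big\}\Big].
$$
For $K=2$, put $D=u_1-u_2$. Then $N=(u_1+u_2)/2+(1-\varepsilon)|D|/2$ and $Q=N^2+\varepsilon(2-\varepsilon)D^2/4$. The map $u\mapsto(N,D)$ preserves area, so $N$ and $D$ are independent centered normal variables under $\Pi$. The two limiting errors are
$$N-(1-\varepsilon)|D|/2\pm D/2.$$
Each has mean $-(1-\varepsilon)[2\phi/\{\pi\varepsilon(2-\varepsilon)\}]^{1/2}$, which is about $-1.06\sqrt\phi$ at $\varepsilon=0.2$.

## 4 Value Inference

If $\beta$ were the true parameter, the $\varepsilon$-greedy policy based on it would have value
$$
\mathcal V(\beta)=\int\Big\{(1-\varepsilon)\max_a\mu(x^T\beta_{[a]})+\frac\varepsilon K\sum_a\mu(x^T\beta_{[a]})\Big\}d\mathcal P_X(x).
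$$
We estimate $\mathcal V(\beta^*)$ by $\mathcal V(\bar\beta_t)$, treating $\mathcal P_X$ as known. By Chebyshev's inequality, an independent sample of $n_t$ features with $n_t/t\to\infty$ would serve equally well.

Under ties, substituting an estimator with a centered nonsingular normal limit into the maximum creates an upward bias of order $t^{-1/2}$. This is the winner's curse. Example 2 shows that adaptive sampling pushes the individual estimates down. For averaged SGD the two effects cancel exactly.

**Theorem 4.1.** *Suppose that A1–A3 hold and the first coordinate of $X$ is one. Then, for every pattern of ties,*
$$
\sqrt t\{\mathcal V(\bar\beta_t)-\mathcal V(\beta^*)\}\overset d\to\mathcal N(0,\phi\Sigma_{11}),
$$
*and $t^{-1}\sum_{s\le t}\{Y_s-\mu(W_s^T\bar\beta_{s-1})\}^2\overset p\to\phi\Sigma_{11}$.*

This is a statement at each fixed $\beta^*$. It is therefore compatible with the result of Hirano and Porter (2012) that nondifferentiable functionals have no regular estimators.

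## 5 Discussions

When decisions are made from the averaged iterate, the normal limit of SGD extends to tied actions by evaluating the information at the error itself. Several questions remain.

1. *Purely discrete data.* Assumption A3 fails when both rewards and features have finite support. For binary rewards we then prove the results only with the one-time perturbation in Proposition 3.1. We do not know whether it is needed.
2. *Near ties and rates.* Our limits are pointwise in $\beta^*$. We do not claim uniform coverage over gaps of order $t^{-1/2}$, and we give no rate of convergence or finite-sample study.
3. *Other variance models.* The proof uses the variance identity in (2.1) to match the gradient covariance with the Hessian. Unequal error variances and inverse probability weights generally break this match.
4. *Lagged responses.* The skewness of $\Pi$ comes from feedback between the iterates and their average. It would be useful to know how the law changes when responses lag by about $1/\alpha_t$ steps, the memory of the iterates.

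## Appendix A: Proof of Main Results

Write $\Delta_t=\hat\beta_t-\beta^*$ and $Z_t=t(\bar\beta_t-\beta^*)$. Let $\mathbb E_t$ denote expectation given the first $t$ steps. For $\omega=(X_{t+1},A_{t+1},Y_{t+1})$ and $W=W_{t+1}$, set
$$
\xi=\{Y_{t+1}-\mu(W^T\beta^*)\}W,\qquad \eta=\{\mu(W^T\beta^*+W^T\Delta_t)-\mu(W^T\beta^*)\}W,\qquad g_{t+1}=\eta-\xi.
$$
Then
$$\Delta_{t+1}=\Delta_t-\alpha_{t+1}g_{t+1},\qquad Z_{t+1}=Z_t+\Delta_{t+1}.$$
The conditional law of $\omega$ depends on the past only through $Z_t$. The vector $\xi$ is centered given the past, $X_{t+1}$ and $A_{t+1}$. By (2.1),
$$\mathbb E_t(\xi\xi^T)=\phi H_t,\qquad\text{where } H_t=\mathbb E_t\{\mu'(W^T\beta^*)WW^T\}.$$
We write $O_*(r_t)$ for a random quantity whose $L^m$ norm is $O(r_t)$ for every $m<\infty$. Positive constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 3.1

We first modify the Markov chain $(Z_t,\Delta_t)$. Fix $\delta_0>0$ and take $t_0$ large. By A3, the law at time $t_0$ is within $2\delta_0$ in total variation of a law with a bounded, compactly supported density. Start the *modified chain* from that law, and for $t>t_0$ draw $X_t$ conditionally on $|X_t|\le t^{1/8}$.

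For large $t_0$ we have $\sum_{t>t_0}P(|X|>t^{1/8})<\delta_0$. The two chains can then be coupled to agree from time $t_0$ on with probability at least $1-3\delta_0$. It therefore suffices to prove the theorem for the modified chain. We may also assume that for $t\ge t_0$ the eigenvalues of $H_t$ lie in $[c,C]$ and $\alpha_tt^{1/4}\sup\mu'\le1/2$.

The first two lemmas hold for both chains.

**Lemma 1.** *$\Delta_t=O_*(t^{-\gamma/2})$ and $\max_{s\le t}|Z_s|=O_*(t^{1-\gamma/2})$.*

*Proof.* Choose $R$ such that $\mathbb E(XX^TI\{|X|\le R\})$ is positive definite. The function
$$D_a(b)=\mathbb E\big[I\{|X|\le R\}\{\mu(X^T\beta^*_{[a]}+X^Tb)-\mu(X^T\beta^*_{[a]})\}X^Tb\big]$$
satisfies $D_a(b)\ge c|b|^2$ for $|b|\le1$, and $D_a(rb)\ge rD_a(b)$ for $r\ge1$. Every action has probability at least $c$ for large $t$, so $\Delta_t^T\mathbb E_tg_{t+1}\ge c|\Delta_t|^2/(1+|\Delta_t|)$. Also $\mathbb E_t|g_{t+1}|^k\le C(1+|\Delta_t|^k)$. Hence, for each integer $m\ge1$,
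$$
\mathbb E_t|\Delta_{t+1}|^{2m}\le|\Delta_t|^{2m}-\frac{c\alpha_t|\Delta_t|^{2m}}{1+|\Delta_t|}+C\alpha_t^2(|\Delta_t|^{2m}+|\Delta_t|^{2m-2})+C\alpha_t^{2m}.
$$
Since $\sum\alpha_t^2<\infty$, every moment $x_m(t)=\mathbb E|\Delta_t|^{2m}$ is bounded.

Suppose that $\lambda\in[0,1-\gamma)$ and that $P(|\Delta_t|>t^\lambda)$ decays faster than every power of $t$. Then, for large $t$,
$$x_m(t+1)\le(1-ct^{-\gamma-\lambda})x_m(t)+Ct^{-2\gamma}x_{m-1}(t)+Ct^{-2m\gamma}.$$
By Chung (1954), a nonnegative sequence satisfying $x(t+1)\le(1-ct^{-r})x(t)+Ct^{-r-s}$, with $0<r<1$ and $s>0$, is $O(t^{-s})$. Induction on $m$ gives $x_m(t)=O(t^{-m(\gamma-\lambda)})$.

The supposition holds for small $\lambda>0$ because the moments are bounded. The resulting bound shows that it also holds for $\lambda=0$. This proves the first claim, and the second follows by summation. ∎

**Lemma 2.** *For some $c>0$, $H_t-H(Z_t)=O_*(t^{-c})$. Moreover, $R_t=Q(Z_{t+1})-Z_{t+1}^TH(Z_t)Z_{t+1}$ satisfies $\sum_t\mathbb E|R_t|/t<\infty$.*

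*Proof.* Put $r=|Z_t|/t$. The greedy action at $x$ is $a(x,Z_t)$ whenever $G(x)>2r|x|$. The remaining $x$ have $\mathcal P_X$-measure at most
$$\mathcal P_X(G\le2\sqrt r)+\mathcal P_X(|x|>r^{-1/2})\le Cr^{\tau/2}.$$
The Cauchy–Schwarz inequality gives $|H_t-H(Z_t)|\le C(r^{\tau/4}+t^{-c})$, where the last term accounts for $\varepsilon_t-\varepsilon$ and the truncation. Lemma 1 now gives the first claim.

For the second we use the "be the leader" comparison of Kalai and Vempala (2005). Fix $x$ and write $a_t=a(x,Z_t)$. Since $a_t$ leads at time $t$,
$$
0\le k_t(x):=x^T(Z_{t+1,[a_{t+1}]}-Z_{t+1,[a_t]})\le x^T(\Delta_{t+1,[a_{t+1}]}-\Delta_{t+1,[a_t]}).
$$
Summation gives
$$
\sum_{t=n}^{2n-1}k_t(x)\le x^T\Delta_{2n,[a_{2n}]}-x^T\Delta_{n,[a_n]}+\sum_{t=n}^{2n-1}\alpha_{t+1}x^Tg_{t+1,[a_t]}.
$$
In the last sum the $\xi$ terms are martingale differences, and $\eta=O_*(t^{-\gamma/2})$. The right side therefore has $L^2$ norm at most
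$$C|x|(n^{-\gamma/2}+n^{1/2-\gamma}+n^{1-3\gamma/2})\le C|x|n^{1-3\gamma/2}.$$
By (2.3), $|R_t|\le C|Z_{t+1}|\int|x|k_t(x)\,d\mathcal P_X(x)$. Lemma 1 and the Cauchy–Schwarz inequality yield $\sum_{t=n}^{2n-1}\mathbb E|R_t|/t\le Cn^{1-2\gamma}$. This is summable over dyadic $n$. ∎

We now work with the modified chain. Define the scaled velocity $V_t$ by
$$
\sigma_t^2=\frac{\phi\alpha_{t+1}}2,\qquad\zeta_t=\frac{Z_t}{2t\sigma_t},\qquad V_t=\frac{\Delta_t}{\sigma_t}-\zeta_t .
$$
Lemma 1 gives $\zeta_t,V_t=O_*(1)$.

A *field* at time $t$ is a polynomial map $\psi:\mathbb R^d\to\mathbb R^d$ of degree at most two whose coefficients are measurable functions of $Z_t$. Let $\|\psi\|$ be its largest absolute coefficient, and put
$$\mathcal D\psi(v)=\operatorname{div}\psi(v)-v^T\psi(v).$$
This expression has mean zero under the standard normal law.

The next lemma is the main step. Deducing local equilibrium from entropy production is an idea of Guo, Papanicolaou and Varadhan (1988). Step 1 below is a form of the Donsker–Varadhan inequality.

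**Lemma 3.** *The relative entropy of the law of $U_t$ with respect to $\Pi$ is bounded in $t$. If $B_t$ are fields with $\|B_t\|\le C$, then*
$$
\max_{n\le j\le2n}\Big|\sum_{t=n}^j(\alpha_{t+1}/t)^{1/2}\,\mathbb E\,\mathcal DB_t(V_t)\Big|\to0. \tag{A.1}
$$

*Proof.* Fix $t$. Abbreviate $\alpha=\alpha_{t+1}$, $\sigma=\sigma_t$, $\zeta=\zeta_t$ and $V=V_t$. Put $\kappa=\alpha/\sigma$, so that $\kappa^2\phi=2\alpha$, and let
$$V'=\Delta_{t+1}/\sigma-\zeta=V+\kappa\xi-\kappa\eta.$$
Here $\kappa\eta=O_*(\alpha)$.

For fixed $\omega$, the map $\Delta_t\mapsto\Delta_{t+1}$ is a diffeomorphism with Jacobian
$$J=1-\alpha\mu'(W^T\hat\beta_t)|W|^2\ge1/2.$$
The shear $(Z_t,\Delta_{t+1})\mapsto(Z_{t+1},\Delta_{t+1})$ preserves volume. By induction, $(Z_t,\Delta_t)$ has a bounded density $p_t$. Its moments are finite, so
$$
\mathcal E_t=\mathbb E\log p_t(Z_t,\Delta_t)+d\log(\sqrt t\sigma_t)+\frac{\mathbb EQ(U_t)}{2\phi}+\frac{\mathbb E|V_t|^2}2
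$$
is finite. Up to an additive constant, $\mathcal E_t$ is the relative entropy of $(U_t,V_t)$ with respect to $\Pi\otimes\mathcal N(0,I)$. Relative entropy with respect to the density proportional to $\exp\{-Q(u)/(4\phi)-|v|^2/2\}$ is nonnegative, which gives
$$\mathcal E_t\ge c\,\mathbb E|U_t|^2-C. \tag{A.2}$$

*Step 1: the entropy.* Let $\psi$ be a field with $\|\psi\|=O_*(1)$, and set
$$\Psi(v)=v+\psi(v),\qquad f=\kappa\xi^T\Psi(V'),\qquad L=1+f+f^4.$$
For all real $f$, we have $L>1/2$ and $\log L\ge f-f^2/2+f^3/3-Cf^4$.

Let $P_z$ be the law of $\omega$ given $Z_t=z$. Let $p^\omega$ be the image of $p_t$ under the update of the second coordinate with $\omega$ fixed. Then $(Z_t,\omega,\Delta_{t+1})$ has law $p^\omega(z,\delta)P_z(d\omega)\,dz\,d\delta$, and $(Z_t,\Delta_{t+1})$ has density $p'=\int p^\omega P_z(d\omega)$. By Jensen's inequality,
$$
\mathbb E\log\frac{Lp'}{p^\omega}\le\log\iiint Lp'(z,\delta)P_z(d\omega)\,dz\,d\delta\le C\alpha^2 .
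$$
The last bound holds because $f$ has mean zero under $P_z$ for fixed $(z,\delta)$, and $\kappa^4=O(\alpha^2)$. Since $p^\omega(Z_t,\Delta_{t+1})=p_t(Z_t,\Delta_t)/J$, we obtain
$$
\mathbb E\log p_{t+1}-\mathbb E\log p_t\le-\mathbb E\log J-\mathbb E\log L+C\alpha^2. \tag{A.3}
$$

Taylor expansion gives, in each line up to an error $\|\psi\|O_*(\alpha^{3/2})+O_*(\alpha^2)$,
$$
\begin{aligned}
f&=\kappa\xi^T\Psi(V-\kappa\eta)+\kappa^2\xi^T\nabla\Psi(V)\xi,\\
f^2&=\kappa^2\{\xi^T\Psi(V)\}^2+2\kappa^3|\xi|^2\xi^TV,\\
f^3&=\kappa^3(\xi^TV)^3 .
\end{aligned}
$$
Each error has expected absolute value at most $\alpha\mathbb E\|\psi\|^2+C\alpha^2$. The first term of $f$ has mean zero, because $\eta$ does not involve $Y_{t+1}$. The terms of order $\kappa^2$ in $f-f^2/2$ have conditional mean
$$\alpha\{2\operatorname{div}(H_t\Psi)-\Psi^TH_t\Psi\}(V).$$
The terms of order $\kappa^3$ in $-f^2/2+f^3/3$ have conditional mean $-\mathcal DF_1(V)$, where
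$$F_1(v)=\frac{\kappa^3}3\,\mathbb E_t\big[\{(\xi^Tv)^2-|\xi|^2\}\xi\big].$$
Writing $e(\psi)=\alpha\,\mathbb E\{\|\psi\|^2(1+|V|)^4\}$, we conclude that
$$
-\mathbb E\log L\le-\alpha\mathbb E(2\operatorname{tr}H_t-V^TH_tV)+\mathbb E\,\mathcal D(F_1-2\alpha H_t\psi)(V)+Ce(\psi)+C\alpha^2. \tag{A.4}
$$

*Step 2: the gradient update.* Define the fields
$$
F_2(v)=\frac{\alpha\sigma}2\,\mathbb E_t\big[\mu''(W^T\beta^*)\{W^T(v+\zeta)\}^2W\big],\qquad F(v)=\alpha H_t(v+\zeta)+F_2(v).
$$
Expanding $\mu$ and $\mu'$ at $W^T\beta^*$ gives, up to $O_*(\alpha^2)$,
$$
\kappa\mathbb E_t\eta=F(V),\qquad-\mathbb E_t\log J=\operatorname{div}F(V),\qquad\frac{\kappa^2}2\mathbb E_t|\xi-\eta|^2=\alpha\operatorname{tr}H_t .
$$
Hence
$$
-\mathbb E\log J+\frac{\mathbb E(|V'|^2-|V|^2)}2=\alpha\mathbb E(2\operatorname{tr}H_t-V^TH_tV-V^TH_t\zeta)+\mathbb E\,\mathcal DF_2(V)+O(\alpha^2). \tag{A.5}
$$

*Step 3: the rescaling.* Direct substitution shows that
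$$V_{t+1}=\frac{\sigma_t}{\sigma_{t+1}}\Big\{V'+\frac{\zeta-V'}{2(t+1)}\Big\}.$$
Also $\sigma_t^2/\sigma_{t+1}^2=1+\gamma/t+O(t^{-2})$. With $F_3(v)=\{(1-\gamma)v-\zeta\}/(2t)$, it follows that
$$
\frac{\mathbb E(|V_{t+1}|^2-|V'|^2)}2+d\log\frac{\sqrt{t+1}\,\sigma_{t+1}}{\sqrt t\,\sigma_t}=\mathbb E\,\mathcal DF_3(V)+O(\sqrt\alpha/t). \tag{A.6}
$$

*Step 4: the potential.* The definition of $R_t$ gives
$$(t+1)\{Q(U_{t+1})-Q(U_t)\}=2\sigma Z_t^TH(Z_t)V'+R_t+O_*(\alpha).$$
We have $2\sigma Z_t=2\phi\alpha t\zeta$ and $\mathbb E_tV'=V+O_*(\alpha)$. Therefore
$$
\frac{\mathbb E\{Q(U_{t+1})-Q(U_t)\}}{2\phi}=\alpha\,\mathbb E\{V^TH(Z_t)\zeta\}+O\Big(\alpha^2+\frac{\alpha+\mathbb E|R_t|}t\Big). \tag{A.7}
$$

*Step 5: the choice of $\psi$.* Let $F_4=\alpha\{H_t-H(Z_t)\}\zeta$, a field constant in $v$, and let $\bar F=F_1+F_2+F_3+F_4$. When we add (A.3)–(A.7), the terms $2\operatorname{tr}H_t-V^TH_tV$ cancel. We are left with
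$$
\mathcal E_{t+1}-\mathcal E_t\le\mathbb E\,\mathcal D(\bar F-2\alpha H_t\psi)(V)+Ce(\psi)+r_t,
$$
where $r_t$ is summable by Lemma 2. For $\theta\in[-1,1]$, choose
$$\psi=(2\alpha H_t)^{-1}\{\bar F-\theta(\alpha/t)^{1/2}B_t\}.$$
We have $\|F_1\|+\|F_2\|=O_*(\alpha^{3/2})$, $\|F_3\|=O_*(1/t)$ and $\|F_4\|=O_*(\alpha)$. Thus $\|\psi\|=O_*(1)$ uniformly in $\theta$, as Step 1 requires. Using $\alpha|\zeta|^2=|U_t|^2/(2\phi)$, we get
$$
e(\psi)\le C\Big\{\alpha^2+\frac1{\alpha t^2}+\frac{\theta^2}t+\frac{\mathbb E(\Lambda_t|U_t|^2)}t\Big\},\qquad\Lambda_t=|H_t-H(Z_t)|^2(1+|V|)^4 .
$$
The first two terms are summable because $1/2<\gamma<1$. By Lemma 2, $\Lambda_t=O_*(t^{-2c})$, so $P(\Lambda_t>t^{-c})$ decays faster than every power. Since $|U_t|^2=O_*(t)$, we get $\mathbb E(\Lambda_t|U_t|^2)\le t^{-c}\mathbb E|U_t|^2+C/t$. Consequently,
$$
\mathcal E_{t+1}-\mathcal E_t\le\theta(\alpha/t)^{1/2}\mathbb E\,\mathcal DB_t(V_t)+\frac{C\theta^2}t+Ct^{-1-c}\mathbb E|U_t|^2+r_t', \tag{A.8}
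$$
where $r_t'\ge0$ is summable and does not depend on $\theta$.

First take $\theta=0$. By (A.2) and Gronwall's inequality, $\mathcal E_t$ and $\mathbb E|U_t|^2$ are bounded. Relative entropy does not increase on passing to a marginal, so the first claim follows. The positive increments of $\mathcal E_t$ are now summable, and hence $\mathcal E_t$ converges.

Finally, sum (A.8) from $n$ to $j\le2n$, using both signs of $\theta$. The upper limit in (A.1) is then at most $C|\theta|$. Let $\theta\to0$. ∎

*Proof of Theorem 3.1.* With the same abbreviations,
$$U_{t+1}-U_t=\sigma V_t/\sqrt t+O_*(\alpha/\sqrt t),\qquad\alpha/\sqrt t=o(1/t). \tag{A.9}$$
For $f\in C_c^\infty(\mathbb R^d)$, apply Taylor's formula and (A.1) with the constant field $B_t=\nabla f(U_t)$. This gives
$$\max_{n\le j\le2n}|\mathbb Ef(U_j)-\mathbb Ef(U_n)|\to0. \tag{A.10}$$

Next let $h\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and
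$$S_t=\frac{h(U_t)^T\Delta_t}{\alpha_{t+1}\sqrt t}=O_*\{(t\alpha)^{-1/2}\}.$$
We split $\mathbb E(S_{t+1}-S_t)$ according to the factor that changes. The change in the denominator contributes $o(1/t)$.

For the change in $\Delta_t$, use $\mathbb E_tg_{t+1}=H_t\Delta_t+O_*(\alpha)$, the identity $\Delta_t=\sigma V_t+U_t/(2\sqrt t)$, and Lemma 2. Its contribution is
$$-\frac\sigma{\sqrt t}\mathbb E\{h(U_t)^TH_tV_t\}-\frac1{2t}\mathbb E\{h(U_t)^TH(U_t)U_t\}+o(1/t).$$
For the change in $h(U_t)$, use (A.9) and note that $|\zeta_t|\le C(t\alpha)^{-1/2}$ when $U_t$ is in the support of $h$. Its contribution is
$$\frac\phi{2t}\mathbb E\{V_t^T\nabla h(U_t)V_t\}+o(1/t).$$
Together these give
$$
\mathbb E(S_{t+1}-S_t)=\frac1{2t}\mathbb E\{\phi\operatorname{div}h(U_t)-h(U_t)^TH(U_t)U_t\}+(\alpha/t)^{1/2}\mathbb E\,\mathcal DB_t(V_t)+o(1/t),
$$
where the field $B_t(v)=(\phi/2)^{1/2}H_th(U_t)-(\phi/2)(t\alpha)^{-1/2}\nabla h(U_t)v$ has bounded coefficients. Since $\mathbb ES_t\to0$, Lemma 3 yields
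$$
\sum_{t=n}^{2n}\frac1t\,\mathbb E\{\phi\operatorname{div}h(U_t)-h(U_t)^TH(U_t)U_t\}\to0. \tag{A.11}
$$

Let $\rho_t$ be the density of $U_t$. Let $\bar\rho_n$ be the average of $\rho_n,\dots,\rho_{2n}$ with weights proportional to $1/t$. By Lemma 3 and convexity, both sequences have bounded relative entropy with respect to $\Pi$. By the Dunford–Pettis theorem, they are relatively weakly compact in $L^1$.

Consider a subsequence along which both converge weakly. By (A.10), they have the same limit $\rho$, which is a probability density. The integrand in (A.11) is bounded and measurable, so (2.4) gives
$$\int(\phi\operatorname{div}h-h^T\nabla Q/2)\,\rho\,du=0\qquad\text{for all }h.$$
Thus $\rho\in W^{1,1}_{\mathrm{loc}}$ and $\nabla\rho=-\rho\nabla Q/(2\phi)$. As $Q$ is locally Lipschitz, $\rho e^{Q/(2\phi)}$ has zero weak gradient. Hence $\rho$ is the density of $\Pi$. The whole sequence $\rho_t$ therefore converges weakly in $L^1$ to this density, which is the assertion. ∎

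### A.2 Proof of Proposition 3.1

*Case 1.* Fix the features and actions up to time $t$. The map from the rewards to the residuals $e_s=Y_s-\mu(W_s^T\hat\beta_{s-1})$ is a triangular, volume-preserving bijection. Moreover,
$$\hat\beta_t=\hat\beta_0+\sum_{s\le t}\alpha_se_sW_s,\qquad t\bar\beta_t=t\hat\beta_0+\sum_{s\le t}(t-s+1)\alpha_se_sW_s .$$
This affine map is onto whenever the vectors $(W_s,sW_s)$, $s\le t$, span $\mathbb R^{2d}$. The singular mass is therefore at most the probability that they do not.

Suppose $(u,u')\ne0$ is orthogonal to the first $s$ of these vectors. Then $u+ru'\ne0$ for $r=s+1$ or $r=s+2$. For every $b\ne0$,
$$P(X^Tb\ne0)\ge\{\mathbb E(X^Tb)^2\}^2/\mathbb E(X^Tb)^4\ge c.$$
By exploration, for large $s$ the span grows within two steps with conditional probability bounded below. It is thus eventually full almost surely.

*Case 2.* Fix the actions and rewards. For a single action, let $b\in\mathbb R^p$ be its iterate and $S$ the running sum of its iterates. The pair $(S,b)$ is an analytic function of the features at that action's pulls. An analytic map whose derivative is onto at one point preserves absolute continuity. Different actions use different features, and each action is pulled infinitely often. So it suffices to show that the derivative reaches rank $2p$ after a fixed number of pulls.

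Let $E_j$ be the range of this derivative just before pull $j+1$. Its dimension equals its maximal value $r_j$ for almost all past features. The next pull replaces $b$ by
$$T=b+\alpha ex,\qquad e=y-\mu(x^Tb)\ne0,$$
and is followed by $k\ge1$ shears $(S,b)\mapsto(S+b,b)$. For $j\ge1$, the slope part $(b_2,\dots,b_p)$ is nonzero almost everywhere. The determinant $J=1-\alpha\mu'|x|^2$ of $\partial_bT$ is then nonzero almost everywhere, so $r_{j+1}\ge r_j$.

If $r_{j+1}=r_j$, then for almost every past, $E_j$ contains $(0,v_i(x))$ for all $i\ge2$ and all $x$ with $J\ne0$. Here, with $\mathbf e_i$ the $i$th unit vector,
$$v_i(x)=\alpha^{-1}(\partial_bT)^{-1}\partial_{x_i}T=e\,\mathbf e_i+\mu'(\alpha ex_i-b_i)x/J.$$
These vectors span $\mathbb R^p$. Indeed, if $n$ is orthogonal to all of them, then
$$eJn_i+\mu'(\alpha ex_i-b_i)n^Tx=0\quad\text{for all }x\text{ with }x_1=1.$$
Let $(2y-1)x^Tb\to-\infty$ along a ray. Then $|e|\to1$, $J\to1$, and $\mu'\to0$ exponentially, so $n_i=0$ for $i\ge2$. If $n_1\ne0$, we would have $\alpha ex_i\equiv b_i$, which is impossible because $e\ne0$.

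Thus $r_{j+1}=r_j$ implies $E_j\supseteq\{0\}\times\mathbb R^p$. If also $r_{j+2}=r_{j+1}$, then $E_{j+1}$ contains both $\{0\}\times\mathbb R^p$ and $\{(kv,v):v\in\mathbb R^p\}$, so $r_{j+1}=2p$. The rank therefore increases at least once in every two pulls until it is full.

*Case 3.* For fixed $\omega$, the logistic update of $\hat\beta_t$ is analytic, and its Jacobian is not identically zero. Preimages of null sets are therefore null. By Fubini's theorem, absolute continuity persists at every step after the perturbation. ∎

### A.3 Proof of Proposition 3.2

Since $Q(ru)=r^2Q(u)$ for $r>0$, a change of scale gives $\mathbb E\exp\{-sQ(U)/(2\phi)\}=(1+s)^{-d/2}$ for $s\ge0$. Hence $Q(U)/\phi\sim\chi_d^2$.

A common shift does not change the greedy action, so $H(u+\iota b)=H(u)$ and
$$Q(u+\iota b)=Q(u)+2b^TN(u)+b^T\Sigma b. \tag{A.12}$$
Write $u=u'+\iota b$ with $u'$ orthogonal to the range of $\iota$, and integrate out $b$. By (A.12), $u'$ has density proportional to $\exp\{-q(u')/(2\phi)\}$, where $q(u')=\min_bQ(u'+\iota b)$. The same scaling argument in dimension $d-p$ completes part 1.

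Translation invariance of Lebesgue measure and (A.12) give
$$\mathbb E\exp\{-b^TN(U)/\phi\}=\exp\{b^T\Sigma b/(2\phi)\},$$
which proves part 2.

Without ties, $Q$ is quadratic and $\Pi$ is normal. Conversely, the density of $\Pi$ has its mode at zero, so normality forces $Q$ to be even. Let $u$ have the first unit vector in block $a$ and zeros elsewhere. Then
$$Q(u)-Q(-u)=(1-\varepsilon)\mathbb E\big[w(X)I\{a\in\mathcal A^*(X),\ \mathcal A^*(X)\ne\{a\}\}\big].$$
This vanishes for every $a$ only if ties have probability zero. ∎

### A.4 Proof of Theorems 3.2 and 4.1

The matrix $\hat H_t$ is an average of the matrices $\mu'(W_s^T\bar\beta_{s-1})W_sW_s^T$ with deterministic weights $\lambda_{s,t}$. The weights sum to one, their maximum tends to zero, and the indices $s\le t-t^{3/4}$ have total weight at most $\exp(-t^{1/4})$. By orthogonality of martingale differences and Lemmas 1 and 2,
$$\hat H_t=\sum_{s>t-t^{3/4}}\lambda_{s,t}H(Z_{s-1}/\sqrt t)+o_p(1).$$
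Over this range of $s$,
$$\max_s|Z_{s-1}/\sqrt t-U_t|=O_*(t^{1/4-\gamma/2})=o_p(1).$$

By Fubini's theorem, almost every $u$ satisfies $P(X\ne0,\ X^Tu_{[a]}=X^Tu_{[a']})=0$ for all $a\ne a'$. By dominated convergence, $H$ is continuous at every such $u$. Let $\Omega_r(u)$ be the oscillation of $H$ on the open ball of radius $r$ about $u$. This is a bounded Borel function, so Theorem 3.1 gives
$$\mathbb E\Omega_r(U_t)\to\int\Omega_r\,d\Pi.$$
The right side tends to zero as $r\to0$. Hence $\hat H_t-H(U_t)\overset p\to0$.

By Lemma 1, replacing $\bar\beta_{s-1}$ with $\beta^*$ changes the two sums in $\hat\phi_t$ by $o_p(t)$. By (2.1) and the martingale law of large numbers, these sums divided by $t$ equal $\phi m_t+o_p(1)$ and $m_t+o_p(1)$, where
$$m_t=\frac1t\sum_{s\le t}\mathbb E_{s-1}\mu'(W_s^T\beta^*)\ge c.$$
Thus $\hat\phi_t\overset p\to\phi$.

The two chi-square limits now follow from Theorem 3.1, Proposition 3.2 and the continuity of $Q$ and $q$. If $\beta^*$ is outside the range of $\iota$, the test statistic diverges. This is because $\bar\beta_t\overset p\to\beta^*$ and the smallest eigenvalue of $\hat H_t$ is at least $c-o_p(1)$. This proves Theorem 3.2.

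For Theorem 4.1, the function $\mathcal V$ is Lipschitz. By dominated convergence, its one-sided derivative at $\beta^*$ in direction $u$ is
$$
\mathbb E\Big\{(1-\varepsilon)w(X)M(X,u)+\frac\varepsilon K\sum_a\mu'(X^T\beta^*_{[a]})X^Tu_{[a]}\Big\}.
$$
Because $X$ has an intercept, this is the first coordinate $N_1(u)$ of $N(u)$. The Lipschitz property makes the difference quotients converge uniformly on compact sets. Therefore
$$\sqrt t\{\mathcal V(\bar\beta_t)-\mathcal V(\beta^*)\}=N_1(U_t)+o_p(1)\overset d\to\mathcal N(0,\phi\Sigma_{11})$$
by Theorem 3.1 and Proposition 3.2. Finally, $\mathbb E_t\mu'(W_{t+1}^T\beta^*)=(\iota^TH_t\iota)_{11}$, which converges to $\Sigma_{11}$ in $L^1$ by Lemma 2. Hence $m_t\overset p\to\Sigma_{11}$, and the variance estimator is consistent. ∎

## References

Chang, X., Chen, X., Lai, Z., Li, H., Liu, Z. and Zhang, Y. (2022). Online statistical inference for contextual bandits via stochastic gradient descent. arXiv:2212.14883, revised version.

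Chen, H., Lu, W. and Song, R. (2021). Statistical inference for online decision making via stochastic gradient descent. *Journal of the American Statistical Association* 116. arXiv:2010.07341.

Chen, Z., Epstein, L. G. and Zhang, G. (2021). A central limit theorem, loss aversion and multi-armed bandits. arXiv:2106.05472.

Chung, K. L. (1954). On a stochastic approximation method. *Annals of Mathematical Statistics* 25.

Guo, M. Z., Papanicolaou, G. C. and Varadhan, S. R. S. (1988). Nonlinear diffusion limit for a system with nearest neighbor interactions. *Communications in Mathematical Physics* 118.

Guo, Y. and Xu, Z. (2025). Statistical inference for misspecified contextual bandits. arXiv:2509.06287.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences* 118.

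Han, Q. (2026). Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Hottovy, S., McDaniel, A., Volpe, G. and Wehr, J. (2015). The Smoluchowski–Kramers limit of stochastic differential equations with arbitrary state-dependent friction. *Communications in Mathematical Physics* 336.

Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71.

Kuang, X. and Wager, S. (2024). Weak signal asymptotics for sequentially randomized experiments. *Management Science* 70.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30.

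Shen, Y., Zhang, Y. and Zhou, W.-X. (2026). SGD with dependent data: Optimal estimation, regret, and inference. arXiv:2601.01371.

van den Akker, R., Werker, B. J. M. and Zhou, B. (2025). Valid post-contextual bandit inference. arXiv:2505.13897.

Zhang, K. W., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. *Advances in Neural Information Processing Systems* 33.

Zhang, K. W., Janson, L. and Murphy, S. A. (2021). Statistical inference with M-estimators on adaptively collected data. *Advances in Neural Information Processing Systems* 34.
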